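# Multiplier Rules for Stable Problems beyond Compact Dual Bases

Claude

*Autonomous unpublished manuscript*

Khan and Sama studied a multiplier rule for stable, contingently convex vector optimization problems whose constraint cone has a nonempty weak interior. We determine how far this hypothesis can be relaxed in Banach spaces, when the rule is stated through the contingent epiderivative of the Lagrangian. For a solid cone, a norm compact base of the dual cone is sufficient and a weakly compact base is necessary. Our first main result is that every solid cone with a weakly compact dual base is a section, through an interior point, of a cone for which the rule always holds. Our second is that the least density of a space in which the rule can always hold for a cone without a norm compact dual base is exactly the splitting number $\mathfrak s$. This bound is attained by a pointed cone in a Hilbert space. In particular, the existence of such a cone in $\ell_2(\omega_1)$ is independent of ZFC.

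*Keywords:* Multiplier rules, stable maps, contingent epiderivatives, weakly compact bases, splitting number

## 1. Introduction

In what follows, $X$ is a real normed space, $S\subset X$, $Z$ is a real Banach space, and $K\neq Z$ is a closed convex cone in $Z$, with dual cone
$$K^+=\{\mu\in Z^*:\mu(k)\ge 0\text{ for all }k\in K\}.$$
A cone is *solid* if its interior is nonempty. The space $\mathbb R^m$ is ordered by a closed, convex, pointed and solid cone $C$. For maps $f:S\to\mathbb R^m$ and $g:S\to Z$, consider the problem
$$(P)\qquad\text{minimize } f(x)\ \text{ subject to }\ g(x)\in -K,\quad x\in S.$$
A feasible point $\bar x$ is a *weak minimizer* if no feasible $x$ satisfies $f(x)\in f(\bar x)-\operatorname{int}C$.

The multiplier rule that concerns us asks for a nonzero pair $(\lambda,\mu)\in C^+\times K^+$ with
$$D_\uparrow(\lambda\circ f+\mu\circ g)(\bar x)(u)\ge0\ \text{ for all }u\in T(S,\bar x),\qquad \mu(g(\bar x))=0.\tag{1}$$
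Here $D_\uparrow$ is the contingent epiderivative and $T(S,\bar x)$ is the contingent cone. We say that $K$ has the **multiplier property** if, for every choice of $X,S,m,C,f,g$, such a pair exists at every weak minimizer at which $(f,g)$ is stable and contingently $C\times K$-convex.

Multiplier rules with graphical derivatives were developed by Corley [3] and by Götz and Jahn [6]. Hernández, Rodríguez-Marín and Sama [8] obtained a rule with epiderivatives of scalarized maps for stable data in finite dimensions. The work closest to ours is that of Khan and Sama [9]. They allow infinite-dimensional $Z$ and assume that $K$ has interior points in the weak topology. This forces $K^+$ to be finite-dimensional [9, Theorem 3.1], and it excludes all pointed cones in infinite dimensions. Their rule has separate epiderivatives for $\lambda\circ f$ and $\mu\circ g$; Remark 2.2 explains why we use (1). Other approaches in infinite dimensions change the derivative, as in the coderivative rules of Zheng and Ng [14], or the multiplier, as in the process-based rules of [5].

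A natural replacement for the hypothesis of [9] is that $K$ be solid and $K^+$ have a norm compact base. This is indeed sufficient, and in separable spaces it is necessary (Proposition 3.2). Our purpose is to show that the rule nevertheless extends far beyond compactness, and to locate exactly where this begins. We prove the following.

**(A)** A solid cone is a section, through an interior point, of a cone with the multiplier property if and only if its dual cone has a weakly compact base (Theorem 5.1). In particular, every solid cone in a reflexive space is such a section.

**(B)** Cones with the multiplier property and without a norm compact dual base exist in a Hilbert space of density $\mathfrak s$, and in no Banach space of smaller density (Theorem 5.4).

In our examples the difference quotients of $g$ need have no compactness. Instead, the cone is built so that convexity of the contingent cone forces it to contain the weak limits of these quotients.

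The splitting number is known to govern the selection of Kuratowski convergent subsequences of sets. See de la Vega [4], who builds on Sierpiński [13] and Booth [2]. The lower bound in (B) uses that selection argument. To our knowledge, the construction behind (A) and (B) is new.

Section 2 fixes the terminology. Section 3 reduces the multiplier property to a condition on the cone alone and derives the lower bounds. The construction is given in Section 4, and (A) and (B) are proved in Section 5.

## 2. Preliminaries

The contingent cone $T(A,a)$ consists of the limits of sequences $(a_n-a)/t_n$ with $a_n\in A$ and $t_n\to0^+$. For a map $\varphi$ defined on $S$, and for $t>0$ with $\bar x+tu\in S$, put
$$\Delta\varphi(t,u)=\frac{\varphi(\bar x+tu)-\varphi(\bar x)}{t}.$$
If $\varphi$ is real-valued and $u\in T(S,\bar x)$, then
$$D_\uparrow\varphi(\bar x)(u)=\liminf_{t\to0^+,\ u'\to u}\Delta\varphi(t,u').$$

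**Definition 2.1** ([9]). A map $\varphi$ is *stable* at $\bar x$ if, for some $M$, we have $\|\varphi(x)-\varphi(\bar x)\|\le M\|x-\bar x\|$ for all $x\in S$ near $\bar x$. The pair $(f,g)$ is *contingently $C\times K$-convex* at $\bar x$ if the cone
$$\mathcal T=T\big(\{(x,f(x)+c,g(x)+k):x\in S,\ c\in C,\ k\in K\},\ (\bar x,f(\bar x),g(\bar x))\big)$$
is convex.

**Remark 2.2.** The inequality considered in [9] is
$$D_\uparrow(\lambda\circ f)(\bar x)(u)+D_\uparrow(\mu\circ g)(\bar x)(u)\ge0.\tag{2}$$
It agrees with the inequality in (1) when $f$ is Hadamard directionally differentiable at $\bar x$. The counterexamples in Section 3 have linear objectives. Hence all our results also hold for (2), if the objective is restricted to be directionally differentiable in this sense.

Some restriction is needed in (2), and therefore in [9, Theorems 4.2 and 4.4]. Take $S=C=K=\mathbb R_+$, $f(x)=x\sin\log x$, $f(0)=0$ and $g=-f$. The origin is a minimizer, the data are stable, and
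$$\mathcal T=\{(u,v,w):u\ge0,\ v\ge-u,\ w\ge -u,\ v+w\ge0\}$$
is convex. Yet the left side of (2) at $u=1$ equals $-\lambda-\mu<0$.

Now let $K$ be solid and fix $e\in\operatorname{int}K$. We write $z\le w$ for $w-z\in K$. The *dual base*
$$B=\{\mu\in K^+:\mu(e)=1\}$$
is convex and weak\* compact, and $z\le w$ if and only if $\mu(z)\le\mu(w)$ for all $\mu\in B$. Norm compactness and weak compactness of $B$ do not depend on $e$. By separation, for $E\subset B$,
$$K=\{z:\nu(z)\ge0\text{ for all }\nu\in E\}\quad\Longrightarrow\quad B=\overline{\operatorname{conv}}^{\,w^*}E.\tag{3}$$

Give $B$ the weak\* topology and define $J:Z\to\mathcal C(B)$ by $(Jz)(\mu)=\mu(z)$. The adjoint of $J$ maps the unit ball onto $\operatorname{conv}(B\cup-B)$. An operator is compact, or weakly compact, exactly when its adjoint is (the theorems of Schauder and Gantmacher, see [10]). Thus $J$ is compact, or weakly compact, exactly when $B$ is.

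We also use Grothendieck's criterion [7]. If $\Omega$ is compact, a bounded set $W\subset\mathcal C(\Omega)$ is relatively weakly compact if and only if
$$\lim_j\lim_n w_n(\omega_j)=\lim_n\lim_j w_n(\omega_j)$$
for all sequences $(w_n)$ in $W$ and $(\omega_j)$ in $\Omega$ for which these limits exist.

**Definition 2.3.** A *nest* is a decreasing sequence $(A_n)$ of nonempty bounded subsets of $Z$. Its *limit set* is
$$Q=\bigcap_n\operatorname{cl}(A_n+K).$$
The nest is *admissible* if $Q$ is convex.

Since $e$ is an interior point of $K$,
$$w\in Q\iff\text{for all $n$ and all $\varepsilon>0$ there is $y\in A_n$ with } y\le w+\varepsilon e.\tag{4}$$
In particular, $Q\neq\emptyset$ and $Q+K=Q$. The condition "$z_n\in A_n$ for all $n$" is preserved when $(z_n)$ is replaced by a subsequence.

Finally, a set $U$ *splits* a set $Y$ if both $Y\cap U$ and $Y\setminus U$ are infinite. The *splitting number* $\mathfrak s$ is the least cardinality of a family of subsets of $\mathbb N$ such that every infinite subset of $\mathbb N$ is split by some member. One has $\aleph_1\le\mathfrak s\le2^{\aleph_0}$, and Martin's axiom implies $\mathfrak s=2^{\aleph_0}$ (see [1]). We write $\operatorname{dens}Z$ for the least cardinality of a dense subset of $Z$.

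## 3. A Criterion in Terms of the Cone

We first remove the optimization problem from the question.

**Theorem 3.1.** *The cone $K$ has the multiplier property if and only if it is solid and*
$$\inf_{w\in Q}\mu(w)\le\liminf_n\mu(z_n)\tag{5}$$
*for every admissible nest $(A_n)$ with limit set $Q$, every choice of $z_n\in A_n$, and every $\mu\in B$.*

**Proof.** *Sufficiency.* We begin with the usual separation argument (cf. [3, 6]). The convex set
$$\{(v,w+g(\bar x)):(u,v,w)\in\mathcal T\}$$
does not meet $(-\operatorname{int}C)\times(-\operatorname{int}K)$. Otherwise there would be $x=\bar x+tu'\in S$, with $0<t<1$, such that $\Delta f(t,u')\in-\operatorname{int}C$ and $\Delta g(t,u')+g(\bar x)\le0$. Then $g(x)\le(1-t)g(\bar x)\le0$, which contradicts weak minimality.

Hence some nonzero $(\lambda,\mu)\in C^+\times K^+$ is nonnegative on that set. Since $0\in\mathcal T$ and $g(\bar x)\le0$, we obtain
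$$\mu(g(\bar x))=0,\qquad \lambda(v)+\mu(w)\ge0\ \text{ for all }(u,v,w)\in\mathcal T.\tag{6}$$

Fix $u\in T(S,\bar x)$, and choose $(t_n,u_n)\to(0^+,u)$ realizing the lower limit in (1). By stability we may assume that $\Delta f(t_n,u_n)\to v$. Let $A_n$ consist of the quotients $\Delta g(t,u')$ for which
$$0<t<\rho/n,\qquad\|u'-u\|<1/n,\qquad\operatorname{dist}(v-\Delta f(t,u'),C)<1/n,$$
where $\rho>0$ is so small that $A_1$ is bounded. After passing to a subsequence, $z_n:=\Delta g(t_n,u_n)\in A_n$.

By the definition of $\mathcal T$, the limit set of this nest is $Q=\{w:(u,v,w)\in\mathcal T\}$, which is convex. Condition (5) extends to $K^+$ by homogeneity. Together with (6), it gives
$$D_\uparrow(\lambda\circ f+\mu\circ g)(\bar x)(u)=\lambda(v)+\lim_n\mu(z_n)\ge\lambda(v)+\inf_Q\mu\ge0.$$

*Necessity of solidity.* Suppose that $\operatorname{int}K=\emptyset$. Take $X=\mathbb R\times Z$, $C=\mathbb R_+$, and
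$$S=\{0\}\cup\big(\mathbb R\times(Z\setminus(-K))\big),\qquad f(t,z)=t,\qquad g(t,z)=z.$$
The origin is the only feasible point. Since $S$ is a dense cone, $\mathcal T=\{(t,z,v,w):v\ge t,\ w\in z+K\}$ is convex. Rule (1) would say that $\lambda t+\mu(z)\ge0$ on all of $X$, forcing $(\lambda,\mu)=0$.

*Necessity of (5).* Suppose that (5) fails for $(A_n)$, $(z_n)$ and $\mu_0$. After translating by a multiple of $e$ and passing to a subsequence, we have $\mu_0\ge0$ on $Q$ and $\mu_0(z_n)\le-\delta<0$. The set
$$D=\overline{\operatorname{conv}}\{\pm n^{-1}(z_n-\mu_0(z_n)e):n\in\mathbb N\}$$
is compact and symmetric, and $\mu_0$ vanishes on it.

Put $A_n'=[0,1]A_n+D$. By compactness of $[0,1]$ and $D$, the limit set of this nest is $Q'=[0,1]Q+D+K$. It is convex, and $\mu_0\ge0$ on it. The numbers
$$\varepsilon_n=\sup\big(\{0\}\cup\{\varepsilon>0:y\le-\varepsilon e\text{ for some }y\in A_n'\}\big)$$
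are finite and nonincreasing. They tend to $0$, since otherwise $-\varepsilon e\in Q'$ for some $\varepsilon>0$.

Take $X=\mathbb R\times\mathbb R\times Z$, $C=\mathbb R_+$, $f(s,t,z)=s$, and
$$S=\{0\}\cup\{(s,n^{-1},n^{-2}y):s\in\mathbb R,\ n\in\mathbb N,\ y\in A_n'\},$$
$$g(0)=0,\qquad g(s,n^{-1},n^{-2}y)=n^{-1}(y+\varepsilon_ne)-se.$$
These data are stable at $0$. A feasible point with $s<0$ would satisfy $y\le-(\varepsilon_n+n|s|)e$, contrary to the definition of $\varepsilon_n$. Thus $0$ is a minimizer.

We claim that
$$\mathcal T=\operatorname{cl}\{(s,t,0,v,w):t>0,\ v\ge s,\ w+se\in tQ'\}.\tag{7}$$
For the inclusion $\supset$, choose $y_n\in A'_n$ and $k_n\in K$ with $y_n+k_n\to(w+se)/t$. Then use the steps $\tau_n=1/(nt)$ and the points $(s\tau_n,n^{-1},n^{-2}y_n)$.

Conversely, let a tangent vector $(s,t,z,v,w)$ arise from steps $\tau_j$ and points $(s_j,n_j^{-1},n_j^{-2}y_j)$. Then $n_j\to\infty$ and $1/(n_j\tau_j)\to t$. Hence $z=0$, $v\ge s$, and $w+se=\lim(ty_j+k_j)$ for some $k_j\in K$. If $t>0$, this limit belongs to $tQ'$. If $t=0$, it belongs to $K$, and the vector is the limit of $(s,t',0,v,w+t'q)$ as $t'\to0^+$, for any $q\in Q'$. This last case also covers the tangent vectors arising from the point $0\in S$. So (7) holds, and $\mathcal T$ is convex.

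Suppose that a nonzero pair $(\lambda,\mu)\in C^+\times K^+$ satisfies (1). Testing in the directions $(s,1,0)$ gives
$$(\lambda-\mu(e))s+\liminf_n\mu(y_n)\ge0\quad\text{for all }s\in\mathbb R\text{ and all }y_n\in A_n'.$$
Taking $y_n=0$ gives $\lambda=\mu(e)$, so $\mu\ne0$ and $\mu(e)>0$. Constant sequences in $D$ show that $\mu$ vanishes on $D$. Therefore $\mu(z_n)=\mu_0(z_n)\mu(e)\le-\delta\mu(e)$, and the choice $y_n=z_n$ gives a contradiction. $\square$

The criterion yields the following bounds.

**Proposition 3.2.** *Let $K$ be solid.*

*(a) If $B$ is norm compact, then $K$ has the multiplier property.*

*(b) If $K$ has the multiplier property, then $B$ is weakly compact.*

*(c) If $K$ has the multiplier property and $\operatorname{dens}Z<\mathfrak s$, then $B$ is norm compact.*

**Proof.** (a) We verify (5). Since $J$ is compact, we may pass to a subsequence along which $\mu(z_n)$ tends to its lower limit and $(Jz_n)$ converges uniformly. Given $\varepsilon>0$, we then have $z_n\le z_j+\varepsilon e$ for all large $n$ and $j$. Thus $z_j+\varepsilon e\in Q$ for large $j$, and (5) follows.

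(b) Suppose that $B$ is not weakly compact. Grothendieck's criterion, with a change of sign if needed, gives a bounded sequence $(z_n)$ and $\mu_j\in B$ such that
$$a:=\lim_j\lim_n\mu_j(z_n)>\lim_n\lim_j\mu_j(z_n)=:b.$$
Let $\mu_0$ be a weak\* cluster point of $(\mu_j)$, so that $\mu_0(z_n)\to b$. The nest $A_n=\operatorname{conv}\{z_i:i\ge n\}$ is admissible. Every $w\in Q$ satisfies $\mu_j(w)\ge\lim_n\mu_j(z_n)$ for all $j$, and hence $\mu_0(w)\ge a$. So (5) fails.

(c) Suppose that $B$ is not norm compact. By (b) and the Eberlein–Šmulian theorem, there are $\mu_n\in B$ converging weakly to some $\mu_0$, with $\|\mu_n-\mu_0\|>\delta>0$. Choose unit vectors $x_n\in Z$ with $(\mu_n-\mu_0)(x_n)>\delta$, and put $z_n=x_n-\mu_n(x_n)e$. Then
$$\mu_n(z_n)=0,\qquad\mu_0(z_n)<-\delta.$$

We now argue as in [4, Theorem 2.1]. Let $W\subset Z$ be dense, with $|W|<\mathfrak s$. Some infinite set is split by none of the sets $\{n:z_n\le w'\}$, $w'\in W$. After passing to the corresponding subsequence, each of these sets is finite or cofinite.

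Put $A_n=\{z_i:i\ge n\}$. For $w\in Q$ and $\varepsilon>0$, choose $w'\in W$ with $w+\varepsilon e\le w'\le w+3\varepsilon e$. By (4), $z_n\le w'$ infinitely often, and therefore eventually. It follows that
$$Q=\{w:\text{for every }\varepsilon>0,\ z_n\le w+\varepsilon e\text{ for all large }n\}.$$
This set is convex. Applying $\mu_n$ and letting $n\to\infty$ shows that $\mu_0\ge0$ on it. Again (5) fails. $\square$

## 4. Extension of the Cone

In this section $K$ is solid and $B$ is weakly compact. We enlarge $Z$ by countably many layers of Hilbert coordinates. Each new coordinate marks a set of functionals from the preceding layer, with a weight that tends to zero from layer to layer. A bounded nest hardly detects the late coordinates, whereas its unbounded limit set does.

Put $Z_0=Z$ and $E_0=B$. Suppose that a Banach space $Z_k$ and a weakly compact set $E_k\subset Z_k^*$ have been defined. Choose a nonempty family $\mathcal F_k$ of nonempty weakly closed subsets of $E_k$. Two different choices will be made in Section 5. Set
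$$\Gamma_{k+1}=\mathcal F_k\times\mathbb N,\qquad Z_{k+1}=Z_k\oplus_2\ell_2(\Gamma_{k+1}),$$
$$E_{k+1}=E_k\cup\{\nu+2^{-k-1}h_{(F,l)}:(F,l)\in\Gamma_{k+1},\ \nu\in F\}.$$
The $h_\gamma$ are the unit vectors, viewed both as vectors and as functionals. The sets $\Gamma_k$ are regarded as pairwise disjoint.

The set $E_{k+1}$ lies in the weakly compact product $E_k\times(\{0\}\cup\{2^{-k-1}h_\gamma:\gamma\in\Gamma_{k+1}\})$. Its complement there is the union of the relatively open sets $(E_k\setminus F)\times\{2^{-k-1}h_{(F,l)}\}$. Hence $E_{k+1}$ is weakly compact, and the recursion continues.

Let $\Gamma=\bigcup_{k\ge1}\Gamma_k$ and $\widehat Z=Z\oplus_2\ell_2(\Gamma)$, and let $\pi_k:\widehat Z^*\to Z_k^*$ be the coordinate projection. Define
$$E=\{\nu\in\widehat Z^*:\pi_k\nu\in E_k\text{ for all }k\},\qquad\widehat K=\{z\in\widehat Z:\nu(z)\ge0\text{ for all }\nu\in E\}.$$
The component of $\nu\in E$ in $\ell_2(\Gamma_k)$ is either $0$ or $2^{-k}h_\gamma$ for a single $\gamma$. We have
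$$E_k\subset E,\qquad\nu(e)=1\quad\text{and}\quad\|\nu-\pi_k\nu\|\le2^{-k}\quad(\nu\in E).\tag{8}$$

Since $E$ is bounded, $e\in\operatorname{int}\widehat K$. Clearly $\widehat K\cap Z=K$. The set $E$ and, by (3), the dual base $\widehat B$ of $\widehat K$ are weakly closed subsets of the product of $B$ with the unit ball of $\ell_2(\Gamma)$. Thus both are weakly compact.

The points $\nu+\frac12h_{(F,l)}$, $l\in\mathbb N$, of $E_1$ show that $\widehat B$ is not norm compact. Each $h_\gamma$ is a multiple of a difference of two elements of $E$, so $\widehat K\cap-\widehat K=K\cap-K$. In particular, $\widehat K$ is pointed whenever $K$ is.

Given a nest in $\widehat Z$, we let $M>0$ denote a number such that
$$\|y\|\le M\quad\text{and}\quad|\nu(y)|\le M\qquad(y\in A_1,\ \nu\in E).$$
The next lemma shows what convexity of the limit set implies for this cone.

**Lemma 4.1.** *Let $(A_n)$ be an admissible nest for $\widehat K$, let $y_j\in A_j$, and let $M2^{-k}\le\varepsilon$. Let $I_1,\dots,I_N\subset\mathbb N$ be infinite sets, and let $F_1,\dots,F_L\in\mathcal F_k$. Suppose that for each $l$ there is $R_l\subset\{1,\dots,N\}$, with $|R_l|\le r$, such that*
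$$\nu(y_j)\le\varepsilon\quad\text{whenever }\nu\in F_l,\ i\notin R_l,\ j\in I_i.$$
*Then every $A_n$ contains a point $y$ such that*
$$\nu(y)\le5\varepsilon+\frac{Mr}{N}\quad\text{for all }\nu\in E\text{ with }\pi_k\nu\in F_1\cup\dots\cup F_L.$$

**Proof.** The vectors $h_l:=h_{(F_l,l)}\in\ell_2(\Gamma_{k+1})$ are orthonormal. Put
$$w_i=(M+2\varepsilon)e-2^{k+1}M\sum_{l:\ i\notin R_l}h_l\qquad(i=1,\dots,N).$$
Let $j\in I_i$ and $\nu\in E$. Suppose first that the component of $\nu$ in $\ell_2(\Gamma_{k+1})$ is $2^{-k-1}h_l$ with $i\notin R_l$. Then $\pi_k\nu\in F_l$, and (8) gives
$$\nu(y_j)\le\varepsilon+M2^{-k}\le2\varepsilon=\nu(w_i).$$
In every other case, $\nu(w_i)=M+2\varepsilon\ge\nu(y_j)$. Thus $y_j\le w_i$ for all $j\in I_i$. As $I_i$ is infinite, $w_i\in Q$.

By convexity, $w=N^{-1}\sum_iw_i$ belongs to $Q$. By (4), there is $y\in A_n$ with $y\le w+\varepsilon e$. Let $\nu\in E$ satisfy $\pi_k\nu\in F_l$. Then $\nu'=\pi_k\nu+2^{-k-1}h_l$ belongs to $E$, and
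$$\nu'(w)=2\varepsilon+\frac{M|R_l|}{N},\qquad\|\nu-\nu'\|\le2\cdot2^{-k}.$$
Hence $\nu(y)\le\nu'(y)+2\varepsilon\le5\varepsilon+Mr/N$. $\square$

## 5. Multiplier Rules without Compactness

We call $K\subset Z$ a *regular section* of a cone $\widehat K\subset\widehat Z$ if $Z$ is a closed subspace of the Banach space $\widehat Z$, $K=\widehat K\cap Z$, and $Z$ meets $\operatorname{int}\widehat K$. Our first main result shows that Proposition 3.2(b) is the only restriction on the regular sections of cones with the multiplier property.

**Theorem 5.1.** *For a solid cone $K\subset Z$, the following are equivalent.*

*(i) The dual base of $K$ is weakly compact.*

*(ii) $K$ is a regular section of a cone $\widehat K$ with the multiplier property.*

*In (ii) one can take $\widehat Z=Z\oplus_2H$, where $H$ is a Hilbert space of density at most $(\operatorname{dens}Z)^{\aleph_0}$. If $K$ is pointed, $\widehat K$ can also be taken pointed.*

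The iteration in Step 3 below was suggested by the arguments of Pták [12] and of Odell and Schlumprecht [11], although their results are not used.

**Proof.** (ii) $\Rightarrow$ (i). Take $e\in Z\cap\operatorname{int}\widehat K$. By Proposition 3.2(b), the restrictions to $Z$ of the elements of $\widehat B$ form a weakly compact convex set. By (3), this set is $B$.

(i) $\Rightarrow$ (ii). In Section 4, let $\mathcal F_k$ consist of all nonempty sets of the form
$$\{\nu\in E_k:\nu(y)\le1\text{ for all }y\in Y\},\qquad Y\subset Z_k\text{ countable}.$$
Put $\kappa=(\operatorname{dens}Z)^{\aleph_0}$. Since $|Z|\le\kappa=\kappa^{\aleph_0}$, induction gives $|Z_k|\le\kappa$ and $|\Gamma_{k+1}|\le\kappa$ for all $k$. It remains to verify (5) for $\widehat K$.

*Step 1: a reduction.* Fix an admissible nest, points $z_n\in A_n$, and $\mu\in\widehat B$. The operator $J:\widehat Z\to\mathcal C(\widehat B)$ is weakly compact. After passing to a subsequence, $\mu(z_n)$ tends to its lower limit and $Jz_n$ converges weakly to some $\phi$.

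By Mazur's theorem, $\phi$ lies in the norm closure of $J\widehat Z$. Given $\eta>0$, we can therefore find $z\in\widehat Z$ with
$$\phi+\eta\le Jz\le\phi+3\eta.$$
It suffices to prove that $z\in Q$, since then $\inf_Q\mu\le\lim_n\mu(z_n)+3\eta$. Translating the nest, we may assume that $z=0$. Then
$$\text{for every }\nu\in E,\qquad\nu(z_n)<0\ \text{ for all large }n.\tag{9}$$

Equip $E$ with the weak topology. Call a closed set $G\subset E$ *good* if, for all $n$ and all $\varepsilon>0$, some $y\in A_n$ satisfies $\nu(y)<\varepsilon$ for every $\nu\in G$. By (4), we have to show that $E$ is good.

*Step 2: a way to obtain good sets.* Let $G\subset E$ be closed, and let $(G_p)$ be a sequence of good sets. Assume that
$$\text{for every $p$, each compact subset of }G\setminus G_p\text{ lies in }G_q\text{ for all large }q.\tag{10}$$
We show that $G$ is good. We may suppose that $G\ne\emptyset$.

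Fix $\varepsilon>0$. We choose $y_j\in A_j$ recursively so that the compact sets
$$D_j=\{\nu\in G:\nu(y_j)\ge\varepsilon/2\}$$
are pairwise disjoint and each lies in $G_q$ for all large $q$. At stage $j$, take $p$ with $D_1\cup\dots\cup D_{j-1}\subset G_p$. Then take $y_j\in A_j$ with $\nu(y_j)<\varepsilon/2$ on $G_p$. Thus $D_j\subset G\setminus G_p$, and (10) lets the recursion continue.

Choose $k$ and $N$ with $M2^{-k}\le\varepsilon/2$ and $M/N\le\varepsilon$. Partition $\mathbb N$ into infinite sets $I_1,\dots,I_N$, and put
$$F_l=\{\nu\in E_k:\nu(y_j)\le\varepsilon\text{ for all }j\notin I_l\}\qquad(l=1,\dots,N).$$
Only the components of the $y_j$ in $Z_k$ matter here, so every nonempty $F_l$ belongs to $\mathcal F_k$.

A point $\nu\in G$ lies in at most one $D_j$. By (8), $\pi_k\nu$ therefore lies in some $F_l$. Apply Lemma 4.1 to the nonempty sets $F_l$, with $R_l=\{l\}$ and $r=1$. It gives, in every $A_n$, a point $y$ with $\nu(y)\le6\varepsilon$ on $G$. Hence $G$ is good.

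*Step 3: $E$ is good.* The closed sets
$$V_p=\{\nu\in E:\nu(z_j)\le0\text{ for all }j>p\}$$
increase with $p$. They are good, as witnessed by the points $z_j$.

Suppose that $\Omega\subset E$ is closed and that, for some integer $a\ge0$, the set $G=\Omega\cup V_a$ is not good. Then $\Omega\ne\emptyset$. For $p>a$, define the closed sets
$$\Omega_p=\Big\{\nu\in\Omega:\max_{a<j\le p}\nu(z_j)\ge0\Big\},\qquad G_p=\Omega_p\cup V_p.$$
A compact subset of $G\setminus G_p$ lies in $\Omega$ and is covered by the open sets $\{\nu:\nu(z_j)>0\}$, $j>p$. Finitely many of them suffice, so the subset lies in $\Omega_q$ for all large $q$. Thus (10) holds. By Step 2, there is $p>a$ such that $\Omega_p\cup V_p$ is not good.

If $E$ were not good, we could iterate this, starting from $\Omega=E$ and $a=0$. We would obtain integers $0=p_0<p_1<\cdots$ and decreasing nonempty compact sets $\Omega^{(i)}$ such that
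$$\max_{p_{i-1}<j\le p_i}\nu(z_j)\ge0\qquad(\nu\in\Omega^{(i)}).$$
A common point of these sets contradicts (9). So $E$ is good, and Theorem 3.1 completes the proof. $\square$

**Example 5.2.** Consider the Lorentz cone
$$K=\Big\{z\in\ell_2:z_1\ge\Big(\sum_{i\ge2}z_i^2\Big)^{1/2}\Big\}.$$
Its dual base is a translate of an infinite-dimensional Hilbert ball. By Proposition 3.2(c), $K$ fails the multiplier property. By Theorem 5.1, it is nevertheless a regular section of a pointed cone that has the property, in a Hilbert space of density at most $2^{\aleph_0}$. There is no contradiction, because contingent convexity may be lost when the range space is enlarged.

This is the cone of [9, Example 4.3]. The particular data given there are not contingently convex. Indeed, for $-1\le v<0$, the vector $(1,v,\alpha e_1)$ is tangent to their epigraph exactly when $\alpha\ge1$. So $(1,0,0)$ and $(1,-1,e_1)$ are tangent, but their midpoint is not. Proposition 3.2(c) confirms the conclusion of that example with different data.

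In contrast, the positive cone of $\mathcal C[0,1]$ is not a regular section of any cone with the multiplier property, since the probability measures on $[0,1]$ do not form a weakly compact set. $\square$

To attain the bound in Proposition 3.2(c), we need smaller families $\mathcal F_k$. They come from the following lemma.

**Lemma 5.3.** *Every set $\Lambda$ with $|\Lambda|\le\mathfrak s$ carries an algebra $\mathcal U$ of subsets, with $|\mathcal U|\le\mathfrak s$, that has the following property. Let $(\Phi_n)$ be a sequence of pairwise disjoint finite subsets of $\Lambda$ of bounded size, and let $N\in\mathbb N$. Then there are pairwise disjoint $U_1,\dots,U_N\in\mathcal U$, each of which contains $\Phi_n$ for infinitely many $n$.*

**Proof.** By taking traces, we may assume that $\Lambda$ is the ordinal $\mathfrak s$. Fix a splitting family $\mathcal S$ on $\mathbb N$ of size $\mathfrak s$. For every limit ordinal $\alpha\le\mathfrak s$ of countable cofinality, fix a sequence $0=\alpha_1<\alpha_2<\cdots$ with supremum $\alpha$. Let $\mathcal U$ be the algebra generated by all the sets
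$$\bigcup_{j\in Y}[\alpha_j,\alpha_{j+1}),\qquad Y\in\mathcal S.$$
Then $|\mathcal U|\le\mathfrak s$. An infinite subset of $\Lambda$ contains a strictly increasing sequence, with some supremum $\alpha$. It therefore meets infinitely many of the intervals $[\alpha_j,\alpha_{j+1})$, and so it is split by a member of $\mathcal U$.

Passing to a subsequence, we may write $\Phi_n=\{\gamma_n^1,\dots,\gamma_n^d\}$ with $d$ fixed. The case $d=0$ is trivial. Fix a free ultrafilter $\mathcal V$ on $\mathbb N$, and start with $I=\mathbb N$.

Treat the pairs $(a,b)\in\{1,\dots,d\}^2$ one after another. Choose $U_{ab}\in\mathcal U$ splitting the infinite set $\{\gamma_n^b:n\in I\}$. Replacing $U_{ab}$ by its complement if necessary, we have
$$\{n:\gamma_n^a\in U_{ab}\}\in\mathcal V.$$
Then replace $I$ by its infinite subset $\{n\in I:\gamma_n^b\notin U_{ab}\}$.

At the end, put $U=\bigcup_a\bigcap_bU_{ab}$. The set $\{n:\Phi_n\subset U\}$ belongs to $\mathcal V$, so it is infinite. On the other hand, $\Phi_n\cap U=\emptyset$ for $n\in I$.

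The lemma now follows by induction on $N$. Take $U_1=U$, apply the inductive hypothesis to $(\Phi_n)_{n\in I}$, and remove $U$ from the sets obtained. $\square$

**Theorem 5.4.** *The Hilbert space $\ell_2(\mathfrak s)$ contains a closed, convex, pointed and solid cone that has the multiplier property and whose dual base is not norm compact. In every Banach space of density less than $\mathfrak s$, each cone with the multiplier property has a norm compact dual base.*

**Proof.** The second assertion follows from Theorem 3.1 and Proposition 3.2(c).

For the first, apply Section 4 to $Z=\mathbb R$, $K=\mathbb R_+$ and $e=1$. Put $\Lambda_0=\emptyset$ and $\Lambda_k=\Gamma_1\cup\dots\cup\Gamma_k$. For $\nu\in E_k$, the set $\operatorname{supp}\nu=\{\gamma\in\Lambda_k:\nu(h_\gamma)\ne0\}$ has at most $k$ elements.

Assuming that $|\Lambda_k|\le\mathfrak s$, let $\mathcal U_k$ be the algebra on $\Lambda_k$ given by Lemma 5.3. Let $\mathcal F_k$ consist of the sets
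$$F(U)=\{\nu\in E_k:U\cap\operatorname{supp}\nu=\emptyset\},\qquad U\in\mathcal U_k.$$
These sets are weakly closed and contain $E_0$, and $|\Lambda_{k+1}|\le\mathfrak s$. We obtain a pointed solid cone $\widehat K$ in a Hilbert space $\widehat Z$ of density at most $\mathfrak s$. Its dual base is not norm compact.

We verify (5). Given an admissible nest, $z_n\in A_n$ and $\mu\in\widehat B$, pass to a subsequence along which $\mu(z_n)$ tends to its lower limit and $z_n$ converges weakly to some $z$. It suffices to show that $z\in Q$. After a translation, $z=0$.

Fix $\varepsilon>0$, and choose $k$ and $N$ with $M2^{-k}\le\varepsilon$ and $Mk/N\le\varepsilon$. The sets
$$\Phi_n=\{\gamma\in\Lambda_k:|\langle z_n,h_\gamma\rangle|>\varepsilon/2\}$$
have at most $4M^2/\varepsilon^2$ elements, and each $\gamma$ belongs to only finitely many of them. Passing to a further subsequence, we may assume that they are pairwise disjoint and that $|\langle z_n,e\rangle|\le\varepsilon/2$. Consequently,
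$$\nu(z_n)\le\frac\varepsilon2+\frac\varepsilon2\sum_{j=1}^k2^{-j}\le\varepsilon\qquad\text{if }\nu\in E_k\text{ and }\Phi_n\cap\operatorname{supp}\nu=\emptyset.\tag{11}$$

Lemma 5.3 gives pairwise disjoint $U_1,\dots,U_N\in\mathcal U_k$ such that each set $I_i=\{n:\Phi_n\subset U_i\}$ is infinite. List the subsets of $\{1,\dots,N\}$ with at most $k$ elements as $R_1,\dots,R_L$, and put
$$F_l=F\Big(\bigcup_{i\notin R_l}U_i\Big).$$
The support of an element of $E_k$ meets at most $k$ of the sets $U_i$, so the sets $F_l$ cover $E_k$.

By (11), Lemma 4.1 applies with $y_j=z_j$ and $r=k$. Every $A_n$ therefore contains a point $y\le6\varepsilon e$, and (4) gives $0\in Q$. Thus $\widehat K$ has the multiplier property. By Proposition 3.2(c), the density of $\widehat Z$ is exactly $\mathfrak s$. $\square$

**Corollary 5.5.** *The statement "every cone in $\ell_2(\omega_1)$ with the multiplier property has a norm compact dual base" is equivalent to $\mathfrak s>\aleph_1$. If ZFC is consistent, this statement is independent of ZFC.*

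**Proof.** The equivalence follows from Theorem 5.4. The continuum hypothesis gives $\mathfrak s=\aleph_1$, while Martin's axiom together with $2^{\aleph_0}>\aleph_1$ gives $\mathfrak s>\aleph_1$. $\square$

## 6. Concluding Remarks

The weak interior condition of [9] reduces $(P)$ to a problem with a finite-dimensional constraint. We have shown that rule (1) depends neither on such a reduction nor on norm compactness of the dual base. Below density $\mathfrak s$, it holds exactly for the solid cones with a norm compact dual base. At density $\mathfrak s$, further cones appear, already in Hilbert space. With no bound on the density, every solid cone with a weakly compact dual base occurs as a regular section of a cone for which the rule holds.

For spaces of density at least $\mathfrak s$, Theorem 3.1 characterizes the multiplier property, but we have not found a simpler geometric description of it. We also do not know whether a normal cone in an infinite-dimensional space can have the property, or whether the extension of the Lorentz cone in Example 5.2 can always be realized in density $\mathfrak s$.
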